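\documentclass{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[textwidth=165mm,textheight=230mm,centering]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\T}{\mathbb T}
\newcommand{\n}{{\mathbf n}}
\newcommand{\A}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf On the simultaneous diagonalization up to constant factors and the eigenvalues of multilevel Toeplitz matrices with size-dependent symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical estimates for the small eigenvalues of a Toeplitz matrix $T_n(f)$ concern a fixed symbol with a few zeros, whereas distributed-order fractional problems produce sums of many symbols that change with $n$. We show that a large cone of $d$-level Toeplitz matrices behaves, up to constant factors, like a commuting family. One explicit unitary matrix of order $N$, which can be applied in $O(N\log N)$ operations, makes $T_\n(f)$ spectrally equivalent to a diagonal matrix whenever $f\ge0$ satisfies the Muckenhoupt condition $A_\infty$ uniformly in each variable. The constants depend only on $d$ and on the $A_\infty$ constant, so $f$ may vary with $\n$. The class cannot be enlarged: if any sequence of bases, orthogonal or not, does the same for all translates of a symbol $f\ge0$, then $f$ satisfies this condition. For two symbols $f,g$ in the class and every $j$, the $j$-th eigenvalue of $T_\n^{-1}(g)T_\n(f)$ is comparable to the $j$-th smallest ratio of the means of $f$ and $g$ over the cells of the uniform grid. This gives the order of every eigenvalue of the matrices generated by distributed-order symbols $\int|\theta|^\alpha\dif\mu(\alpha)$, with $\alpha$ in a bounded subset of $[0,\infty)$, in any dimension.
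\end{abstract}

\noindent\textbf{AMS SC:} 15B05; 15A18; 65F08; 42B25; 26A33

\section{Introduction}

Shift-invariant differential and integral equations on a box lead to multilevel Toeplitz matrices $T_\n(f)$, $\n=(n_1,\ldots,n_d)$, of order $N=n_1\cdots n_d$. When the symbol $f\ge0$ has zeros, the behavior of an iterative solver depends on the \emph{relative} size of the small eigenvalues, before and after preconditioning. The Szeg\H o theorem and its quantile version \cite{BBGM} control only absolute errors. The order of the least eigenvalue is known for a fixed symbol with finitely many zeros of finite order \cite{BG,Se}, and individual eigenvalues have been described for special one-level symbols \cite{BS,Ws}.

Distributed-order fractional differential equations (FDEs) require more. Bogoya, Grudsky, Mazza, and Serra-Capizzano \cite{BGMS} considered, for $d=1$, the matrices
\begin{equation}\label{eq:FDE}
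\mathcal T_n=\sum_{k=0}^{n-1}c_kh^{kh}T_\n(f_k),\qquad h=\frac1n,\quad 0<c_*\le c_k\le c^*,\quad d_*|\theta|^{2-kh}\le f_k\le d^*|\theta|^{2-kh},
\end{equation}
where $d_*>0$ and $\n=(n,\ldots,n)$. They proved $\lambda_{\min}(\mathcal T_n)=O(h)$, and the matching lower bound was obtained in \cite{BGST}. They also predicted the other eigenvalues by applying the quantile formula, heuristically, to a symbol that depends on $n$. Preconditioning and the case $d\ge2$ were left open.

Such sums would be easy to analyze if their terms commuted. For orders of magnitude it is enough that they be \emph{simultaneously diagonalizable up to constant factors}, that is, spectrally equivalent to diagonal matrices in one common basis. This property survives positive linear combinations with any number of terms, and it controls every eigenvalue. We therefore ask which symbols can be treated in this way. The sine basis works for sums of one-dimensional Riesz derivatives of orders in $(1,2)$ \cite{HLNS}. However, Noutsos, Serra-Capizzano, and Vassalos \cite{NSV} showed that the multilevel circulant and $\tau$ algebras fail even for polynomial symbols, and this has since been regarded as a barrier for matrix algebra preconditioners in general.

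We answer the question for every translation-invariant set of symbols. Let $\A_d(K)$ be the class of nonzero symbols $f\ge0$ whose arithmetic mean, on arcs parallel to the coordinate axes, is at most $K$ times their geometric mean. This is the Muckenhoupt condition $A_\infty$ in each variable. For a suitable $K$, the class contains all positive combinations of functions $|p|^\alpha$, where the trigonometric polynomials $p$ have bounded degrees and the exponents $\alpha\ge0$ are bounded. There is no restriction on the zero sets of the polynomials. Our results are as follows.
\begin{itemize}
\item One fast unitary matrix $W_\n$ diagonalizes all $T_\n(f)$, $f\in\A_d(K)$, up to factors depending only on $d$ and $K$ (Theorem~\ref{th:direct}). Thus the obstruction of \cite{NSV} does not extend to all fast unitary algebras.
\item Conversely, suppose that some sequence of bases diagonalizes the matrices of all translates of $f\ge0$ up to a factor $\kappa$, with all $n_i\to\infty$. Then $f\in\A_d((2\kappa)^C)$ for an absolute constant $C$ (Theorem~\ref{th:converse}). Hence $W_\n$ handles every translation-invariant set of symbols that any basis can handle.
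\item For $f,g\in\A_d(K)$, the ordered eigenvalues of $T_\n^{-1}(g)T_\n(f)$ are comparable, with no exceptional index, to the ordered ratios of the cell means of $f$ and $g$ (Theorem~\ref{th:eig}).
\end{itemize}

The columns of $W_\n$ are finite Meyer wavelets \cite{Me} in the variable $\theta$, built by the folding method of \cite{AWW}. A related local cosine basis was used by Israel \cite{Is} to diagonalize time-frequency limiting operators up to a small absolute error. Lemmas~\ref{lm:syn} and~\ref{lm:ana} are versions of known weighted square function estimates \cite{AP,GM,GW}; we prove them in the uniform form needed here. The converse starts from the maximum principle behind complex interpolation of families of norms \cite{CCRSW}, which in general is sensitive to rearrangements of the family \cite{Qi}. To our knowledge the three theorems above are new.

Section~\ref{sec:pre} introduces the class of symbols, and Section~\ref{sec:main} proves the three theorems. Section~\ref{sec:app} applies them to \eqref{eq:FDE} and compares the outcome with published experiments. Section~\ref{sec:end} lists some open problems.

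\section{A few preliminaries}\label{sec:pre}

Let $\T=\mathbb R/2\pi\mathbb Z$, and let $|\theta|$ be the distance from $\theta\in\T^d$ to the origin. Integrals over $\T^d$ are normalized to total mass one. We write $\av f_R$ for the mean of $f$ over $R$, and $\mathfrak a_k(f)$ for its Fourier coefficients. A \emph{rectangle} is a product of arcs. A vector $x=(x_t)$, $1\le t_i\le n_i$, is identified with the polynomial $x(\theta)=\sum_tx_t\e^{\ii t\cdot\theta}$. For $f\ge0$ in $L^1(\T^d)$, the matrix $T_\n(f)=[\mathfrak a_{s-t}(f)]_{s,t}$ then satisfies
\[
x^*T_\n(f)x=\|x\|_f^2:=\int_{\T^d}|x|^2f ,
\]
and it is positive definite unless $f=0$ a.e. The unweighted inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Inequalities between Hermitian matrices are meant in the sense of quadratic forms, and eigenvalues are numbered in nondecreasing order. A \emph{section} of $f$ is a function obtained by fixing all variables but one.

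For $K\ge1$, let $\A_d(K)$ be the set of nonzero $f\ge0$ in $L^1(\T^d)$ such that, in each of the $d$ directions, almost every section $w$ satisfies
\begin{equation}\label{eq:A}
\av w_I\le K\exp\av{\log w}_I\qquad\text{for all arcs }I\subset\T .
\end{equation}
This is Hru\v s\v cev's form of the $A_\infty$ condition \cite{Hr}. Unless stated otherwise, the constants in $\lesssim$ and in the two-sided estimate $\sim$ depend only on $d$ and $K$.

\begin{lemma}\label{lm:class}
\begin{enumerate}
\item[(a)] Condition \eqref{eq:A} is preserved, with the same $K$, by integrable superpositions $w=\int w_\tau\dif\mu(\tau)$ with $\mu\ge0$. If $f\in\A_d(K)$ and $d_*f\le g\le d^*f$ with $d_*>0$, then $g\in\A_d(Kd^*/d_*)$.
\item[(b)] If $f\in\A_d(K)$, then for every rectangle $R$
\[
0\le\log\av f_R-\av{\log f}_R\le d\log K,\qquad \av{\,|\log f-\av{\log f}_R|\,}_R\le2\log(1+K^d).
\]
\item[(c)] If $p\ne0$ is a trigonometric polynomial of degree at most $m$ in each variable and $\alpha\ge0$, then $|p|^\alpha\in\A_d(35^{2m\alpha})$.
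\end{enumerate}
\end{lemma}

\begin{proof}
(a) Jensen's inequality gives $\exp\av{\log w_\tau}_I\le\av{w_\tau/(w+\varepsilon)}_I\exp\av{\log(w+\varepsilon)}_I$. Integrate in $\tau$ and let $\varepsilon\to0$. The second claim is immediate.

(b) Write $R=I\times R'$. By (a), the function $\theta_1\mapsto\av{f(\theta_1,\cdot)}_{R'}$ satisfies \eqref{eq:A}. Induction on $d$ and Jensen's inequality give the first claim; in particular $\log f\in L^1$. The function $v=\log f-\av{\log f}_R$ has mean zero on $R$, so $\av{|v|}_R=2\av{v_+}_R\le2\log\av{1+\e^v}_R\le2\log(1+K^d)$.

(c) A section of $|p|$ is a constant times a product of at most $2m$ factors $|\e^{\ii\theta}-z|$. It suffices to show that the maximum of a factor on $I$ is at most $35$ times its geometric mean. If its minimum is at least the length $|I|$, the maximum is at most twice the minimum. Otherwise the maximum is at most $2|I|$, while $|\e^{\ii\theta}-z|\ge|\theta-\arg z|/\pi$ shows that the geometric mean is at least $|I|/(2\pi\e)$.
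\end{proof}

Let $w\in\A_1(K)$, extended periodically, and let $w_y(\theta)$ be its mean over $[\theta-y,\theta+y]$. Let $U(\theta,y)$ be the Poisson extension of $\log w$ to the half-plane $y>0$, and let $H^2$ be the Hardy space of the disk, with disk variable $\e^{\ii(\theta+\ii y)}$. We use three standard facts; see \cite[Ch.~7]{Gr} for the first two and \cite[Chs.~II, VI]{Ga} for the third.
\begin{description}
\item[Doubling.] There is $s=s(K)\ge1$ with $\int_Jw\lesssim(|J|/|I|)^s\int_Iw$ for all intervals $I\subset J\subset\mathbb R$.
\item[Reverse H\"older.] There is $q=q(K)>1$ with $\av{w^q}_J^{1/q}\lesssim\av w_J$ for all intervals $J$.
\item[Carleson embedding.] Since the BMO norm of $\log w$ is bounded in terms of $K$, we have $\e^{U(\theta,y)}\sim w_y(\theta)$ for $0<y\le2$, and
\begin{equation}\label{eq:carl}
\int_0^\infty\!\!\int_\T|\phi(\theta+\ii y)|^2\,|\nabla U(\theta,y)|^2\,y\dif\theta\dif y\lesssim\|\phi\|^2,\qquad\phi\in H^2 .
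\end{equation}
\end{description}
The outer function $\mathcal O\in H^2$ associated with $w$ satisfies $|\mathcal O(\theta+\ii y)|^2=\e^{U(\theta,y)}$, and $|\mathcal O|^2=w$ a.e.\ on $\T$.

\section{Analysis of the problem}\label{sec:main}

\subsection{One basis for the whole class}

Fix a smooth function $\rho\ge0$ on $\mathbb R$ with $\rho(u)=0$ for $u\le-1/4$ and $\rho(u)^2+\rho(-u)^2=1$. Then $\beta(u):=\rho(u-1)\rho(1-u/2)$ is supported in $[3/4,5/2]$. For the construction we label the coordinates of $\mathbb C^n$ by the half-integers $\tau=t-1/2\in(0,n)$. We write $x[\tau]=x_t$ and denote the coordinate vectors by $\delta_\tau$. The reflection $x^\sharp[\tau]:=\overline{x[n-\tau]}$ satisfies $|x^\sharp(\theta)|=|x(\theta)|$, so it preserves every norm $\|\cdot\|_w$.

For $n\ge3$, let $a_*$ be the power of two with $3a_*\le n<6a_*$, and put $M_*=n-2a_*$. We take the following groups of vectors.
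\begin{itemize}
\item The two groups $\{\delta_{1/2}\}$ and $\{\delta_{n-1/2}\}$.
\item For each $a=1,2,4,\ldots$ with $a<a_*$, the $2a$ vectors $\psi_{a,\xi}-\psi_{a,\xi}^\sharp$, where
\[
\psi_{a,\xi}[\tau]=(2a)^{-1/2}\beta(\tau/a)\,\e^{-\ii\tau\xi},\qquad \xi=\frac{(2\nu+1)\pi}{2a},\quad0\le\nu<2a .
\]
\item The $M_*$ vectors with coordinates
\[
M_*^{-1/2}\rho\Big(\frac\tau{a_*}-1\Big)\rho\Big(\frac{n-\tau}{a_*}-1\Big)\e^{-\ii\tau\xi},\qquad\xi=\frac{2\pi\nu}{M_*},\quad0\le\nu<M_* .
\]
\end{itemize}
Let $W_n$ have these $n$ vectors as columns. For $n\le2$, let $W_n$ be the identity, with one group for each column. To a column $u$ in a group of size $M$ we attach the arc $I(u)$ of length $2\pi/M$ centered at $\xi$, with $I(u)=\T$ if $M=1$. The arcs of each group partition $\T$, and some group has at least $n/3$ elements.

In $d$ levels we put $W_\n=W_{n_1}\otimes\cdots\otimes W_{n_d}$. To its column $u=u_1\otimes\cdots\otimes u_d$ we attach the rectangle $R(u)=I(u_1)\times\cdots\times I(u_d)$.

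\begin{lemma}\label{lm:unitary}
The matrix $W_\n$ is unitary. For fixed $d$, the products $W_\n x$ and $W_\n^*x$ can be computed in $O(N\log N)$ operations. The same holds for the diagonal of $W_\n^*T_\n(f)W_\n$, given the entries of $T_\n(f)$.
\end{lemma}

\begin{proof}
Let $d=1$ and $n\ge3$. For each power of two $a\le a_*$ and each half-integer $r$ with $|r|<a/4$, replace $\delta_{a+r}$ and $\delta_{n-a+r}$ by
\[
v_{a,r}^+=\rho(r/a)\,\delta_{a+r}+\rho(-r/a)\,\delta_{n-a+r},\qquad v_{a,r}^-=\rho(-r/a)\,\delta_{a+r}-\rho(r/a)\,\delta_{n-a+r}.
\]
These orthogonal transformations act on disjoint pairs, so we obtain a new orthonormal basis. For $a<a_*$, the relation $\e^{2\ii a\xi}=-1$ gives
\[
\sqrt{2a}\,(\psi_{a,\xi}-\psi^\sharp_{a,\xi})=\sum_{|r|<a/4}\e^{-\ii(a+r)\xi}v^+_{a,r}+\sum_{|r|<a/2}\e^{-\ii(2a+r)\xi}v^-_{2a,r}+\sum_{5a/4\le\tau\le3a/2}\big(\e^{-\ii\tau\xi}\delta_\tau-\e^{-\ii(4a-\tau)\xi}\delta_{n-\tau}\big).
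\]
The coefficients are $\pm\e^{-\ii\sigma\xi}$, with signs independent of $\xi$, where $\sigma$ runs once through the $2a$ half-integers in $(3a/4,11a/4]$. Likewise, since $\e^{\ii M_*\xi}=1$, a vector of the last group is $M_*^{-1/2}$ times
\[
\sum_{|r|<a_*/4}\e^{-\ii(a_*+r)\xi}v^+_{a_*,r}+\sum_{5a_*/4\le\tau\le n-5a_*/4}\e^{-\ii\tau\xi}\delta_\tau ,
\]
which involves $M_*$ consecutive half-integers. Distinct groups use disjoint parts of the new basis. Within a group, the coefficient matrix is the unitary Fourier matrix up to unimodular diagonal factors. Thus $W_n$ is unitary, and it is applied by $O(n)$ operations and one fast Fourier transform per group.

Next, $u^*T_n(f)u=\sum_k\mathfrak a_k(f)\sum_t\overline{u_{t+k}}\,u_t$. In a group of size $M$, each $u[\tau]$ is a sum of at most two terms $\omega(\tau)\e^{-\ii(\tau-\tau_0)\xi}$. Here $\tau_0\in\{0,n\}$, and the window $\omega$ is independent of $\xi$ and has length $O(M)$. So $u^*T_n(f)u$ is a sum of at most four expressions $\sum_k\mathfrak a_k(f)\Omega(k)\e^{\ii(k+k_0)\xi}$, where $k_0\in\{0,\pm n\}$ and $\Omega$ is the correlation of two windows. Fast Fourier transforms give $\Omega$, and then these sums at all $M$ equispaced points $\xi$, in $O(M\log(2M))$ operations. For $d>1$, all the linear maps involved are tensor products of the one-level maps.
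\end{proof}

The proof of the first theorem rests on two weighted estimates. A \emph{packet} of scale $a\ge1$, center $\xi$, and profile $\varphi$ is
\[
\psi(\theta)=a^{-1/2}\sum_{t\ge1}\varphi(t/a)\,\e^{\ii t(\theta-\xi)},
\]
where $\varphi$ is smooth and supported in $[3/4,6]$. By Poisson summation, for every integer $p\ge2$,
\begin{equation}\label{eq:packet}
|\psi(\theta)|\le C_p\|\varphi\|_{C^p}\,a^{1/2}(1+a|\theta-\xi|)^{-p}.
\end{equation}
A \emph{packet system} $\{\psi_{a,\xi}\}$ has finitely many scales $a\in\{1,2,4,\ldots\}$. For each scale it has one profile $\varphi_a$ and at most $4a$ centers, equispaced on $\T$. In particular $\sum_\xi(1+a|\theta-\xi|)^{-2}\lesssim1$. In the next two lemmas $\{\psi_{a,\xi}\}$ is any such system and $w\in\A_1(K)$. We fix an integer $p\ge s+2$ and assume $\|\varphi_a\|_{C^p}\lesssim1$.

\begin{lemma}\label{lm:syn}
For all coefficients $c_{a,\xi}$ we have $\big\|\sum c_{a,\xi}\psi_{a,\xi}\big\|_w^2\lesssim\sum w_{1/a}(\xi)|c_{a,\xi}|^2$.
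\end{lemma}

\begin{proof}
Let $x$ be the sum on the left. Let $X(\theta,t)$ and $B(\theta,t)^q$ solve the heat equation with initial data $x$ and $w^q$, and denote $\partial_\theta$ by a prime. Then $\partial_t|X|^2=(|X|^2)''-2|X'|^2$ and $\partial_tB=B''+(q-1)B'^2/B$. Integration by parts gives
\[
-\frac{\mathrm d}{\mathrm dt}\int_\T|X|^2B=\int_\T\Big(2|X'|^2B+2(|X|^2)'B'-(q-1)|X|^2\frac{B'^2}B\Big)\le\Big(2+\frac4{q-1}\Big)\int_\T|X'|^2B .
\]
The integral $\int|X|^2B$ tends to $\|x\|_w^2$ as $t\to0$. It tends to $0$ as $t\to\infty$, because $x$ has mean zero. The reverse H\"older and doubling inequalities give
\[
B(\theta,y^2)^q\lesssim\sum_{k\ge1}k\,\e^{-(k-1)^2/4}w_{ky}(\theta)^q\lesssim w_y(\theta)^q .
\]
Therefore
\begin{equation}\label{eq:sq}
\|x\|_w^2\lesssim\int_0^\infty\|yX'(\cdot,y^2)\|_{w_y}^2\frac{\dif y}y .
\end{equation}

Let $Y_a$ be the contribution of scale $a$ to $yX'(\cdot,y^2)$. It is a combination, with the coefficients $c_{a,\xi}$, of packets with profile $\ii ayu\,\e^{-(ayu)^2}\varphi_a(u)$. This profile has $C^p$ norm $\lesssim ay\,\e^{-(ay)^2/2}$, since $u\ge3/4$. By \eqref{eq:packet} and the Cauchy--Schwarz inequality,
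\[
|Y_a(\theta)|^2\lesssim(ay)^2\e^{-(ay)^2}\sum_\xi|c_{a,\xi}|^2\,a(1+a|\theta-\xi|)^{-p}.
\]
For $r\ge1$, the integral of $w_y$ over $[\xi-r/a,\xi+r/a]$ is at most that of $w$ over $[\xi-r/a-y,\xi+r/a+y]$. By doubling it is $\lesssim(r+ay)^sa^{-1}w_{1/a}(\xi)$. Summing over dyadic $r$, we obtain
\[
\|Y_a\|_{w_y}^2\lesssim(ay)^2\e^{-(ay)^2}(1+ay)^sE_a^2\lesssim\gamma(ay)^2E_a^2,
\]
where $E_a^2=\sum_\xi w_{1/a}(\xi)|c_{a,\xi}|^2$ and $\gamma(u)=\min(u,1/u)$. Since $\sum_a\gamma(ay)\le4$, the squared norm in the integral in \eqref{eq:sq} is $\lesssim\sum_a\gamma(ay)E_a^2$. Integration against $\mathrm dy/y$ proves the lemma.
\end{proof}

The second estimate uses the fact that $x$ has no negative frequencies. This is what allows zeros of high order.

\begin{lemma}\label{lm:ana}
For every polynomial $x\in H^2$ we have $\sum w_{1/a}(\xi)|(x,\psi_{a,\xi})|^2\lesssim\|x\|_w^2$.
\end{lemma}

\begin{proof}
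Put $\phi=\mathcal Ox$, so that $\|\phi\|=\|x\|_w$. We have $\mathcal Ox'=\phi'-(\mathcal O'/\mathcal O)\phi$ and $|\mathcal O'/\mathcal O|=|\nabla U|/2$. Parseval's identity gives $\int_0^\infty\|\phi'(\cdot+\ii y)\|^2y\dif y\le\|\phi\|^2/4$. Together with \eqref{eq:carl} and $\e^U\sim w_y$, this yields
\begin{equation}\label{eq:LP}
\int_0^2\|yx'(\cdot+\ii y)\|_{w_y}^2\frac{\dif y}y\lesssim\|x\|_w^2 .
\end{equation}
Let $1\le ay\le2$. Comparing Fourier coefficients, we find $(x,\psi_{a,\xi})=(yx'(\cdot+\ii y),\tilde\psi)$, where $\tilde\psi$ is the packet with the same scale and center and with profile $\ii\,\e^{ayu}\varphi_a(u)/(ayu)$. By \eqref{eq:packet},
\[
|(x,\psi_{a,\xi})|^2\lesssim\int_\T|yx'(\theta+\ii y)|^2(1+a|\theta-\xi|)^{-p}\dif\theta .
\]
Doubling gives $w_{1/a}(\xi)\lesssim(1+a|\theta-\xi|)^sw_y(\theta)$. Hence $\sum_\xi w_{1/a}(\xi)|(x,\psi_{a,\xi})|^2\lesssim\|yx'(\cdot+\ii y)\|^2_{w_y}$. Integrate over $[1/a,2/a]$ against $\mathrm dy/y$, sum over $a$, and use \eqref{eq:LP}.
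\end{proof}

\begin{theorem}\label{th:direct}
There is $C=C(d,K)$ such that, for every $\n$ and every $f\in\A_d(K)$,
\begin{equation}\label{eq:main}
C^{-1}\diag_u\big(\av f_{R(u)}\big)\le W_\n^*T_\n(f)W_\n\le C\diag_u\big(\av f_{R(u)}\big),
\end{equation}
where $u$ runs through the columns of $W_\n$.
\end{theorem}

\begin{proof}
Let $d=1$ and $w=f$. Up to unimodular factors, the vectors $\psi_{a,\xi}$ in the definition of $W_n$, together with the last group, form a packet system; note that $a_*\le M_*<4a_*$. For each $p$, the $C^p$ norms of its profiles are bounded independently of $n$ and $a$. The vector $\delta_{1/2}$ alone forms a second system, of scale one, and $\delta_{n-1/2}=\delta_{1/2}^\sharp$. For a column $u$ of scale $a$ and center $\xi$, doubling gives $\av w_{I(u)}\sim w_{1/a}(\xi)$.

Split $x=\sum_u(x,u)u$ into its packets and its reflected packets. Lemma~\ref{lm:syn} bounds each part, because reflection preserves $\|\cdot\|_w$. In the other direction, use $|(x,\psi^\sharp)|=|(x^\sharp,\psi)|$ and apply Lemma~\ref{lm:ana} to $x$ and to $x^\sharp$. We obtain
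\begin{equation}\label{eq:one}
\|x\|_w^2\sim\sum_u\av w_{I(u)}|(x,u)|^2 ,
\end{equation}
which is \eqref{eq:main}.

For $d>1$, write $\theta=(\theta_1,\theta')$ and $x(\theta)=\sum_uu(\theta_1)x_u(\theta')$, with $u$ running through the columns of $W_{n_1}$. Apply \eqref{eq:one} to $w=f(\cdot,\theta')$ and integrate in $\theta'$. This gives $\|x\|_f^2\sim\sum_u\|x_u\|^2_{f_u}$, where $f_u(\theta')=\av{f(\cdot,\theta')}_{I(u)}$. By Lemma~\ref{lm:class}, $f_u\in\A_{d-1}(K)$, and induction completes the proof.
\end{proof}

The matrix closest to $T_\n(f)$ in the Frobenius norm, among those diagonalized by $W_\n$, is $P_\n(f)=W_\n\diag_u(u^*T_\n(f)u)W_\n^*$. It is the analogue of T.~Chan's circulant \cite{Ch}. Taking diagonals in \eqref{eq:main}, we find
\[
C^{-2}P_\n(f)\le T_\n(f)\le C^2P_\n(f),\qquad f\in\A_d(K).
\]
By Lemma~\ref{lm:unitary}, $P_\n(f)$ is built from the matrix entries alone. In exact arithmetic, the conjugate gradient method preconditioned by $P_\n(f)$ reduces the energy norm of the error by a factor $\varepsilon\le1/2$ in $O(N\log N\log(1/\varepsilon))$ operations, with a constant depending on $d$ and $K$.

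\subsection{No basis handles a larger class}

A single matrix can always be diagonalized, so a converse must concern a family. The translates of one symbol turn out to be enough. Let $f\ge0$ be a nonzero function in $L^1(\T^d)$, and let $\kappa\ge1$. Consider the following property.
\begin{description}
\item[$(\mathrm D_\kappa)$] For each $\n$ in some sequence with $\min_in_i\to\infty$, there is an invertible matrix $E$ such that, for every $\sigma\in\T^d$, some diagonal matrix $D$ satisfies
\[
E^*DE\le T_\n\big(f(\cdot+\sigma)\big)\le\kappa\,E^*DE .
\]
\end{description}
No orthogonality, conditioning, or localization is assumed of $E$.

The idea is to extend the circle of translates into the disk in two ways, through the lower and the upper Cholesky factor. For diagonal matrices the two extensions define the same norm, so $(\mathrm D_\kappa)$ forces them to be comparable. The resulting inequality no longer contains $E$.

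Let $g>0$ be smooth on $\T$, let $U$ be the Poisson extension of $\log g$, and put $g^{[y]}=\e^{U(\cdot,y)}$. Let $\mathcal P_m$ be the span of $1,\e^{\ii\theta},\ldots,\e^{\ii m\theta}$, and let $S_yx=x(\cdot+\ii y)$. For $x\in\mathcal P_m$ and $y>0$ define
\[
\Gamma_{g,y}(x)=\|S_yx\|_g^2+\sum_{k\ge1}\big(\e^{2ky}-\e^{2(k-1)y}\big)\dist_g(S_yx,\mathcal P_{k-1})^2 ,
\]
where the distance is taken in the norm $\|\cdot\|_g$. Only the terms with $k\le m$ can be nonzero. Hence $\Gamma_{g,y}(x)$ depends only on the restriction of $\|\cdot\|_g^2$ to $\mathcal P_m$, and it is monotone and homogeneous in this restriction. Moreover,
\begin{equation}\label{eq:Gamma}
\|S_yx\|_g^2\le\Gamma_{g,y}(x)\le\e^{2my}\|S_yx\|_g^2,\qquad x\in\mathcal P_m .
\end{equation}

\begin{lemma}\label{lm:two}
Assume $(\mathrm D_\kappa)$, and let $\phi>0$ be smooth on $\T^d$. Then every section $g$ of $G=f*\phi$ satisfies
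\begin{equation}\label{eq:star}
\kappa^{-2}\,\Gamma_{g,y}(x)\le\|x\|^2_{g^{[y]}}\le\kappa^2\,\Gamma_{g,y}(x)\qquad\text{for all }y>0,\ m\ge0,\ x\in\mathcal P_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta(F)$ be the diagonal part of $(E^*)^{-1}T_\n(F)E^{-1}$. If $F$ is a translate of $f$, then $D\le\Delta(F)\le\kappa D$, and so
\begin{equation}\label{eq:lin}
\kappa^{-1}E^*\Delta(F)E\le T_\n(F)\le\kappa E^*\Delta(F)E .
\end{equation}
These inequalities are linear in $F$. They therefore hold for all $G_\sigma(\theta):=G(\theta_1+\sigma,\theta')$.

We treat sections in the first variable. A shift of the index set does not change $T_\n(G)$. We may thus let $0\le t_1<n_1$, and let $t'=(t_2,\ldots,t_d)$ range over boxes that exhaust $\mathbb Z^{d-1}$. Partition matrices and vectors into blocks according to $t_1$, and factor
\[
T_\n(G)=L_+^*L_+=L_-^*L_- ,
\]
with $L_+$ block lower triangular and $L_-$ block upper triangular. With $Z=\diag(z^{t_1})$, put
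\[
L_+(z)=ZL_+Z^{-1},\qquad L_-(z)=\bar Z^{-1}L_-\bar Z .
\]
The matrix $L_+(z)$ and its inverse are polynomials in $z$, while $L_-(z)$ and its inverse are polynomials in $\bar z$. For $z=\e^{\ii\sigma}$ we have $L_\pm(z)^*L_\pm(z)=ZT_\n(G)Z^*=T_\n(G_\sigma)$.

The diagonal entries of $\Delta(G_\sigma)$ are strictly positive trigonometric polynomials in $\sigma$. By the Fej\'er--Riesz theorem they equal $|o_j(\e^{\ii\sigma})|^2$, for polynomials $o_j$ without zeros in $|z|\le1$. Put $\Phi_+(z)=\diag(o_j(z))E$ and $\Phi_-(z)=\diag(\overline{o_j(z)})E$. By \eqref{eq:lin}, the matrices $L_\pm(z)\Phi_\pm(z)^{-1}$ and their inverses have norm at most $\sqrt\kappa$ on $|z|=1$. They are holomorphic or antiholomorphic, so the bound holds in the whole disk. Since $\|\Phi_+(z)X\|=\|\Phi_-(z)X\|$ for every vector $X$,
\begin{equation}\label{eq:LL}
\kappa^{-2}\|L_-(z)X\|^2\le\|L_+(z)X\|^2\le\kappa^2\|L_-(z)X\|^2,\qquad|z|\le1 .
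\end{equation}

Take $z=\e^{-y}$ and $X(\theta)=x(\theta_1)\chi(\theta')$, where $\chi$ is a fixed trigonometric polynomial and $\n$ is large. Let $S_{\pm y}$ act in the first variable, and put
\[
\eta_k^2=\sum_{l<k}\|(L_+S_{-y}X)_l\|^2,\qquad\zeta_k^2=\sum_{l\ge k}\|(L_-S_yX)_l\|^2 .
\]
By triangularity, $\eta_k$ is the $\|\cdot\|_G$-distance from $S_{-y}X$ to the vectors supported in $t_1\ge k$. Similarly, $\zeta_k$ is the distance from $S_yX$ to the vectors supported in $t_1<k$. Summation by parts gives
\[
\|L_+(z)X\|^2=\sum_{k\ge1}\big(\e^{-2(k-1)y}-\e^{-2ky}\big)\eta_k^2,\qquad
\|L_-(z)X\|^2=\zeta_0^2+\sum_{k\ge1}\big(\e^{2ky}-\e^{2(k-1)y}\big)\zeta_k^2 .
\]
Now let $\min_in_i\to\infty$. The second sum has at most $m$ nonzero terms, and $\eta_k\le\|S_{-y}X\|_G$, so we may pass to the limit termwise. As $G$ is continuous and positive, $\eta_k$ tends to the distance to $\e^{\ii k\theta_1}H^2\otimes L^2(\T^{d-1})$, and $\zeta_k$ tends to the distance to $\mathcal P_{k-1}\otimes L^2(\T^{d-1})$.

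These limiting minimization problems decouple in $\theta'$. Write $g=G(\cdot,\theta')$, and let $\mathcal O$ be its outer function. Since $\mathcal OH^2=H^2$, we have $\dist_g(S_{-y}x,\e^{\ii k\theta}H^2)^2=\sum_{l<k}|\mathfrak a_l(\mathcal OS_{-y}x)|^2$. Also,
\[
\sum_{l\ge0}\e^{-2ly}|\mathfrak a_l(\mathcal OS_{-y}x)|^2=\|\mathcal O(\cdot+\ii y)\,x\|^2=\|x\|^2_{g^{[y]}} .
\]
Consequently
\[
\|L_+(z)X\|^2\to\int_{\T^{d-1}}|\chi|^2\,\|x\|^2_{g^{[y]}}\dif\theta',\qquad\|L_-(z)X\|^2\to\int_{\T^{d-1}}|\chi|^2\,\Gamma_{g,y}(x)\dif\theta' .
\]
Both $\|x\|^2_{g^{[y]}}$ and $\Gamma_{g,y}(x)$ are continuous in $\theta'$. Letting $|\chi|^2$ run through the Fej\'er kernels centered at a given point, we deduce \eqref{eq:star} from \eqref{eq:LL}. For $d=1$ one simply omits $\chi$.
\end{proof}

\begin{lemma}\label{lm:boot}
Let $g>0$ be smooth on $\T$, and put $g_\sigma=g(\cdot+\sigma)$. Suppose that \eqref{eq:star} holds for all the functions $g+\varepsilon g_\sigma$ with $\varepsilon\ge0$ and $\sigma\in\mathbb R$. Then $g\in\A_1((2\kappa)^C)$, where $C$ is an absolute constant.
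\end{lemma}

\begin{proof}
By translation, \eqref{eq:star} also holds for $g_\sigma$. The number $b:=\sup_{\theta,y}y|U_\theta(\theta,y)|$ is finite because $g$ is smooth and positive. The main task is to bound it in terms of $\kappa$.

\emph{Step 1: estimates for $U$.} There is an absolute constant $C_0\ge1$ such that, for all $\theta,\theta_0,y$ and $I=[\theta_0-y,\theta_0+y]$,
\begin{equation}\label{eq:bloch}
\begin{gathered}
y^2|U_{\theta\theta}|\le C_0b,\qquad|U(\theta,y)-U(\theta_0,y)|\le C_0b\log\Big(2+\frac{|\theta-\theta_0|}y\Big),\\
|\av{\log g}_I-U(\theta_0,y)|\le C_0b .
\end{gathered}
\end{equation}
The first bound is the interior gradient estimate for the harmonic function $U_\theta$. Integrating $U_{yy}=-U_{\theta\theta}$ from $y=\infty$ then gives $y|U_y|=O(b)$. The second bound follows by integrating $\nabla U$ up to height $y+|\theta-\theta_0|$, across, and down. For the third, average the identity
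\[
\log g(\theta)=U(\theta,y)-yU_y(\theta,y)-\int_0^yt\,U_{\theta\theta}(\theta,t)\dif t
\]
over $I$, and note that $|\av{U_{\theta\theta}(\cdot,t)}_I|\le b/(ty)$.

\emph{Step 2: a concentrated polynomial.} Fix $\theta_0$ and $y>0$. Put $J=\lceil C_0b\rceil+2$, $\ell=\lceil1/y\rceil$, and
\[
x(\theta)=\Big(\frac1\ell\sum_{k=0}^{\ell-1}\e^{\ii k(\theta-\theta_0)}\Big)^J\in\mathcal P_m,\qquad m=J(\ell-1)\le J/y .
\]
With $v=|\theta-\theta_0|/y$ we have $|x|\le\min(1,\pi/v)^J$. For $v\le1$, taking real parts in the inner sum gives $|x|\ge2^{-J}$ and $|S_yx|\ge6^{-J}$. By \eqref{eq:bloch}, the density $\omega=|x|^2g^{[y]}\e^{-U(\theta_0,y)}$ satisfies
\[
\omega\ge12^{-J}\ \ (v\le1),\qquad\omega\le(2+v)^J\ \ (v\ge0),\qquad\omega\le(2\pi^2/v)^J\ \ (v\ge2).
\]
For $A=(24\pi^2)^2$ we have $\int_A^\infty(2\pi^2/v)^J\dif v\le12^{-J}A^{1-J/2}\le12^{-J}$. So at least half of the mass of $\omega$ lies in $\{v\le A\}$; this is trivial when $Ay\ge\pi$. It also follows that
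\begin{equation}\label{eq:mass}
\|x\|^2_{g^{[y]}}\le A(2+A)^J\,y\,\e^{U(\theta_0,y)}.
\end{equation}

\emph{Step 3: adding a small multiple of a translate.} Let $0<\delta<1$, $|\sigma|\le\delta y$, and $\eta=\sqrt\delta\,y$. The definition of $b$ gives $g_\sigma^{[\eta]}\le\e^{b\sqrt\delta}g^{[\eta]}$, and we have $2m\eta\le2J\sqrt\delta$. By \eqref{eq:Gamma} and \eqref{eq:star}, every $P\in\mathcal P_m$ satisfies
\[
\|S_\eta P\|^2_{g_\sigma}\le\kappa^2\|P\|^2_{g_\sigma^{[\eta]}}\le\kappa^2\e^{b\sqrt\delta}\|P\|^2_{g^{[\eta]}}\le\kappa^4\e^{3J\sqrt\delta}\|S_\eta P\|_g^2 .
\]
Put $\varepsilon=\kappa^{-4}\e^{-3J\sqrt\delta}$ and $\tilde g=g+\varepsilon g_\sigma$. Since $S_\eta$ maps $\mathcal P_m$ onto itself, $\|\cdot\|^2_{\tilde g}\le2\|\cdot\|_g^2$ on $\mathcal P_m$. Hence $\Gamma_{\tilde g,y}(x)\le2\Gamma_{g,y}(x)$, and \eqref{eq:star} gives
\[
\|x\|^2_{\tilde g^{[y]}}\le2\kappa^4\|x\|^2_{g^{[y]}} .
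\]
Let $V>0$ be the Poisson extension of $\log(1+\varepsilon g_\sigma/g)$. The last inequality says that $\int\omega\,\e^{V(\cdot,y)}\le2\kappa^4\int\omega$. By Step 2, $V(\theta,y)\le\log(4\kappa^4)$ at some point with $|\theta-\theta_0|\le Ay$. Harnack's inequality in the half-plane yields $V(\theta_0,\delta y)\le C_\delta\log(2\kappa)$, where $C_\delta$ depends only on $\delta$. On the other hand, $V$ dominates the Poisson extension of $\log(\varepsilon g_\sigma/g)$. Therefore
\begin{equation}\label{eq:diff}
U(\theta_0+\sigma,\delta y)-U(\theta_0,\delta y)\le(C_\delta+4)\log(2\kappa)+3J\sqrt\delta .
\end{equation}

\emph{Step 4: absorption.} Choose $\sigma=\pm\delta y/C_0$, with the sign of $U_\theta(\theta_0,\delta y)$. By Taylor's formula and \eqref{eq:bloch}, the left side of \eqref{eq:diff} is at least $(\delta y|U_\theta(\theta_0,\delta y)|-b/2)/C_0$. Taking the supremum over $\theta_0$ and $y$, we get
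\[
\frac b{2C_0}\le(C_\delta+4)\log(2\kappa)+3(C_0b+3)\sqrt\delta .
\]
With $\sqrt\delta=1/(12C_0^2)$, the term containing $b$ on the right is absorbed. Thus $b$ and $J$ are $O(\log(2\kappa))$, with absolute constants.

Finally, let $y\le\pi$ and $I=[\theta_0-y,\theta_0+y]$. Step 2, \eqref{eq:Gamma}, \eqref{eq:star}, and \eqref{eq:mass} give
\[
\frac y\pi\,36^{-J}\av g_I\le\|S_yx\|_g^2\le\kappa^2A(2+A)^J\,y\,\e^{U(\theta_0,y)} .
\]
By \eqref{eq:bloch}, $U(\theta_0,y)\le\av{\log g}_I+J$. This proves \eqref{eq:A} with $K=(2\kappa)^C$.
\end{proof}

\begin{theorem}\label{th:converse}
Let $f\ge0$ be a nonzero function in $L^1(\T^d)$. If $(\mathrm D_\kappa)$ holds, then $f\in\A_d((2\kappa)^C)$, where $C$ is an absolute constant. Consequently, for a translation-invariant set $\mathcal F$ of such functions, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There are $\kappa\ge1$ and invertible matrices $E_\n$ such that, for every $\n$ and every $f\in\mathcal F$, some diagonal $D$ satisfies $E_\n^*DE_\n\le T_\n(f)\le\kappa E_\n^*DE_\n$.
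\item[(ii)] $\mathcal F\subset\A_d(K)$ for some $K$.
\item[(iii)] Statement (i) holds with $E_\n=W_\n^*$, for some $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $g$ is a section of $f*\phi$, with $\phi$ smooth and positive, then $g+\varepsilon g_\sigma$ is a section of another function of the same form. By Lemmas~\ref{lm:two} and~\ref{lm:boot}, every such $g$ satisfies \eqref{eq:A} with $K=(2\kappa)^C$. Let $\phi$ run through an approximate identity, so that $f*\phi\to f$ in $L^1(\T^d)$. Along a subsequence, almost every section converges in $L^1(\T)$. For fixed $\varepsilon>0$, the inequality $\av g_I\le K\exp\av{\log(g+\varepsilon)}_I$ passes to this limit. Letting $\varepsilon\to0$, we obtain $f\in\A_d(K)$.

This also proves (i)$\Rightarrow$(ii). Theorem~\ref{th:direct} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is trivial.
\end{proof}

For example, no sequence of bases works for the translates of $\exp(-|\theta|^{-1/2})$, or for those of a symbol that equals $\theta^2$ on $[-\pi,0]$ and $\theta^4$ on $[0,\pi]$. For $|\theta|^\alpha$ on $\T$, condition \eqref{eq:A} forces $K\ge\e^\alpha/(\alpha+1)$. So in any basis the factor $\kappa$ for its translates grows at least exponentially with the order $\alpha$.

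\subsection{The order of every eigenvalue}

Theorem~\ref{th:direct} describes the spectrum through rectangles of many shapes. The next lemma replaces them by equal cells without shifting any index. A \emph{grid} of size $(M_1,\ldots,M_d)$ is a product of partitions of $\T$ into $M_i$ equal arcs. Call a list of $N$ rectangles \emph{admissible} if it is a concatenation of grids with all $M_i\le n_i$, and one of these grids has $M_i\ge n_i/3$ for all $i$. The list of the rectangles $R(u)$ is admissible, and so is a single grid of size $\n$.

\begin{lemma}\label{lm:count}
Let $v\in L^1(\T^d)$ be real, let $b>0$, and suppose that $\av{|v-\av v_R|}_R\le b$ for all rectangles $R$. For any two admissible lists and every $1\le j\le N$, the $j$-th smallest means of $v$ over the two lists differ by at most $C_db$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $d$. Let $\bar v(\theta)$ be the mean of $v$ over the rectangle with center $\theta$ and sides $2\pi/n_i$. Let $m(t)$ be the normalized measure of $\{\bar v\le t\}$, and let $\nu(t)$ count the rectangles with $\av v_R\le t$ in a given admissible list. By convexity, the mean oscillations of $\bar v$ are at most $b$.

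Two intersecting rectangles with comparable sides lie in a third one of comparable measure, so the means of $v$ over them differ by $O(b)$. Hence $\av{\bar v}_R=\av v_R+O(b)$ for every $R$ in the list. On the grid with all $M_i\ge n_i/3$ we also have $\bar v=\av v_R+O(b)$ throughout $R$. It follows that
\begin{equation}\label{eq:count}
\nu(t)\le2N\,m(t+Cb),\qquad\nu(t+Cb)\ge3^{-d}N\,m(t).
\end{equation}
For the first inequality, Chebyshev's inequality shows that $\bar v\le t+Cb$ on at least half of each rectangle counted by $\nu(t)$. We count these rectangles in each grid and add. For the second, we cover $\{\bar v\le t\}$ by rectangles of the grid with all $M_i\ge n_i/3$.

Put $\gamma=6^{-d}/4$. We claim that
\begin{equation}\label{eq:growth}
m(t+2b/\gamma)\ge(1-\gamma)\min\big\{1,\;m(t)/(2^d\gamma)\big\}.
\end{equation}
Consider the maximal dyadic cubes $Q$ in which $\{\bar v\le t\}$ has density greater than $\gamma$. They cover this set up to a null set. On each of them $\av{\bar v}_Q\le t+b/\gamma$, so $\bar v\le t+2b/\gamma$ on a fraction at least $1-\gamma$ of $Q$. Either $\T^d$ is such a cube, or by maximality all the densities are at most $2^d\gamma$. In the latter case the cubes have total measure at least $m(t)/(2^d\gamma)$. This proves \eqref{eq:growth}.

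Let $j\le(N+1)/2$, and let $t$ be the $j$-th smallest mean over the first list. By \eqref{eq:count} and \eqref{eq:growth}, there is $t_1=t+O(b)$ for which $m(t_1)\ge3^dj/N$ or $m(t_1)\ge1-\gamma$. In the first case, \eqref{eq:count} shows that the second list has at least $j$ means not exceeding $t_1+Cb$. In the second case, apply the first inequality of \eqref{eq:count} to $-v$. It shows that at most $2\gamma N<N/2$ means over the second list exceed $t_1+(C+1)b$, so at least $j$ do not. In both cases the $j$-th smallest mean over the second list is at most $t+O(b)$. Exchanging the lists gives the opposite bound. For $j>(N+1)/2$, replace $v$ by $-v$.
\end{proof}

\begin{theorem}\label{th:eig}
Let $f,g\in\A_d(K)$. Let $q_1\le\cdots\le q_N$ be the numbers $\av f_Q/\av g_Q$, where $Q$ runs through the cells of a grid of size $\n$. Then
\[
C^{-1}q_j\le\lambda_j\big(T_\n^{-1}(g)T_\n(f)\big)\le Cq_j,\qquad j=1,\ldots,N,
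\]
with $C=C(d,K)$. In particular, $\lambda_j(T_\n(f))$ is comparable to the $j$-th smallest cell mean of $f$, and the spectral condition number satisfies $\mu_2(T_\n(f))\sim\max_Q\av f_Q/\min_Q\av f_Q$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:direct} and the minimax principle for $\|x\|_f^2/\|x\|_g^2$, the $j$-th eigenvalue is comparable to the $j$-th smallest of the numbers $\av f_{R(u)}/\av g_{R(u)}$. Put $v=\log(f/g)$. By Lemma~\ref{lm:class}(b), $\av f_R/\av g_R\sim\exp\av v_R$ for every rectangle $R$, and Lemma~\ref{lm:count} applies with $b=4\log(1+K^d)$. The last claims correspond to $g=1$.
\end{proof}

\section{Application to distributed-order problems}\label{sec:app}

In this section $\n=(n,\ldots,n)$ with $n\ge2$, so $N=n^d$. We put $h=1/n$ and $\eta(\theta)=|\theta|^2$.

\begin{theorem}\label{th:FDE}
Let $\mu\ne0$ be a finite positive measure on $[0,\alpha^*]$, which may depend on $n$, and put $F(r)=\int r^\alpha\dif\mu(\alpha)$. If $d_*F(|\theta|)\le f(\theta)\le d^*F(|\theta|)$ a.e.\ on $\T^d$, with $d_*>0$, then
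\begin{equation}\label{eq:do}
\lambda_j(T_\n(f))\sim F(j^{1/d}h),\qquad j=1,\ldots,N,
\end{equation}
with constants depending only on $d,\alpha^*,d_*,d^*$. For the matrices \eqref{eq:FDE} and $j=1,\ldots,N$,
\[
\lambda_j(\mathcal T_n)\sim\frac{j^{2/d}}{n\log(j+1)},\qquad\mu_2(\mathcal T_n)\sim\frac{n^2}{\log n},\qquad\lambda_{N+1-j}\big(T_\n^{-1}(\eta)\mathcal T_n\big)\sim\frac n{\log(j+1)},
\]
with constants depending only on $d,c_*,c^*,d_*,d^*$.
\end{theorem}

\begin{proof}
Since $|\theta|^2\sim\sum_i(2-2\cos\theta_i)$, Lemma~\ref{lm:class} puts $f$ and $\eta$ in $\A_d(K)$, with $K$ independent of $\mu$ and $n$. Take the cells centered at $2\pi h\mathbf k$, where $\mathbf k\in\mathbb Z^d\cap(-n/2,n/2]^d$, and put $r=2+|\mathbf k|$. The mean of $|\theta|^\alpha$ over such a cell is comparable to $(rh)^\alpha$, uniformly for $\alpha$ in a bounded subset of $[0,\infty)$. So the mean of $f$ is comparable to $F(rh)$. The function $F$ is nondecreasing, and the $j$-th smallest $r$ is comparable to $j^{1/d}$. Theorem~\ref{th:eig} gives \eqref{eq:do}.

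For \eqref{eq:FDE}, let $\mu$ have mass $h^{kh}$ at $2-kh$. Since $r\ge2$ and $h\log r$ is bounded,
\[
F(rh)=(rh)^2\sum_{k=0}^{n-1}r^{-kh}=(rh)^2\,\frac{1-r^{-1}}{1-r^{-h}}\sim(rh)^2\,\frac n{\log r}.
\]
The remaining claims follow from Theorem~\ref{th:eig} with $g=1$ and $g=\eta$.
\end{proof}

Formula \eqref{eq:do} shows that the quantile heuristic of \cite{BGMS} gives the correct order for every index, in every dimension, uniformly over distributions of bounded nonnegative orders. For $d=1$, the orders of the extreme eigenvalues of $\mathcal T_n$ agree with \cite[Table~1]{BGMS}.

After preconditioning by the Laplacian, the ratio of the extreme eigenvalues has order $\log n$. This agrees with \cite[Table~4]{BGST}. It differs from the growth of order $n$ suggested by \cite[Table~2]{BGMS}, because the largest preconditioned eigenvalue has order $n$ rather than $n^2/\log n$. Thus the Laplacian misses spectral equivalence by exactly a logarithm, whereas $P_\n(f)$ is spectrally equivalent to $T_\n(f)$ uniformly in $\mu$.

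\section{Conclusions}\label{sec:end}

For translation-invariant sets of nonnegative symbols, simultaneous diagonalization of the Toeplitz matrices up to constant factors is equivalent to a uniform $A_\infty$ condition in each variable. Whenever it is possible, one fast unitary transform achieves it. The condition is preserved by positive superposition, so symbols that depend on the matrix size need no separate treatment, and the order of every eigenvalue can be read from cell means.

Several questions remain open. We have not optimized $C(d,K)$ or tested $W_\n$ numerically, and the best choice of the window $\rho$ is unknown. We make no claim about proper clustering of the preconditioned spectra. It would also be useful to find the corresponding characterization for matrix-valued symbols, and for index sets other than boxes, where the tensor product argument is not available.

\begin{thebibliography}{99}\small

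\bibitem{AP} A. Aleman and J.A. Pel\'aez, Spectra of integration operators and weighted square functions, \emph{Indiana Univ. Math. J.} 61 (2012).

\bibitem{AWW} P. Auscher, G. Weiss, and M.V. Wickerhauser, Local sine and cosine bases of Coifman and Meyer and the construction of smooth wavelets, in \emph{Wavelets: A Tutorial in Theory and Applications}, Academic Press, 1992.

\bibitem{BBGM} J.M. Bogoya, A. B\"ottcher, S.M. Grudsky, and E.A. Maximenko, Maximum norm versions of the Szeg\H o and Avram--Parter theorems for Toeplitz matrices, \emph{J. Approx. Theory} 196 (2015).

\bibitem{BGMS} M. Bogoya, S.M. Grudsky, M. Mazza, and S. Serra-Capizzano, On the extreme eigenvalues and asymptotic conditioning of a class of Toeplitz matrix-sequences arising from fractional problems, arXiv:2112.02685.

\bibitem{BGST} M. Bogoya, S.M. Grudsky, S. Serra-Capizzano, and C. Tablino-Possio, Fine spectral estimates with applications to the optimally fast solution of large FDE linear systems, arXiv:2112.02681.

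\bibitem{BS} M. Bogoya and S. Serra-Capizzano, Eigenvalue superposition expansion for Toeplitz matrix-sequences, generated by linear combinations of matrix-order dependent symbols, and applications to fast eigenvalue computations, arXiv:2112.11794.

\bibitem{BG} A. B\"ottcher and S.M. Grudsky, On the condition numbers of large semi-definite Toeplitz matrices, \emph{Linear Algebra Appl.} 279 (1998).

\bibitem{Ch} T.F. Chan, An optimal circulant preconditioner for Toeplitz systems, \emph{SIAM J. Sci. Statist. Comput.} 9 (1988).

\bibitem{CCRSW} R.R. Coifman, M. Cwikel, R. Rochberg, Y. Sagher, and G. Weiss, A theory of complex interpolation for families of Banach spaces, \emph{Adv. Math.} 43 (1982).

\bibitem{GM} J. Garc\'ia-Cuerva and J.M. Martell, Wavelet characterization of weighted spaces, \emph{J. Geom. Anal.} 11 (2001).

\bibitem{Ga} J.B. Garnett, \emph{Bounded Analytic Functions}, revised first edition, Springer, 2007.

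\bibitem{Gr} L. Grafakos, \emph{Classical Fourier Analysis}, third edition, Springer, 2014.

\bibitem{GW} R.F. Gundy and R.L. Wheeden, Weighted integral inequalities for the nontangential maximal function, Lusin area integral, and Walsh--Paley series, \emph{Studia Math.} 49 (1974).

\bibitem{Hr} S.V. Hru\v s\v cev, A description of weights satisfying the $A_\infty$ condition of Muckenhoupt, \emph{Proc. Amer. Math. Soc.} 90 (1984).

\bibitem{HLNS} X. Huang, X.-L. Lin, M.K. Ng, and H.-W. Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, arXiv:2102.01371.

\bibitem{Is} A. Israel, The eigenvalue distribution of time-frequency localization operators, arXiv:1502.04404.

\bibitem{Me} Y. Meyer, \emph{Wavelets and Operators}, Cambridge University Press, 1992.

\bibitem{NSV} D. Noutsos, S. Serra-Capizzano, and P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, \emph{Theoret. Comput. Sci.} 315 (2004).

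\bibitem{Qi} Y. Qiu, On the effect of rearrangement on complex interpolation for families of Banach spaces, \emph{Rev. Mat. Iberoam.} 31 (2015).

\bibitem{Se} S. Serra-Capizzano, On the extreme eigenvalues of Hermitian (block) Toeplitz matrices, \emph{Linear Algebra Appl.} 270 (1998).

\bibitem{Ws} J. Wszo\l a, Eigenvalues of Hermitian Toeplitz matrices with Fisher--Hartwig symbols, arXiv:2610.01498.

\end{thebibliography}

\end{document}
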